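# AVERAGES OF BREGMAN OPERATORS AND JORDAN–HILBERT ALGEBRAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operators associated with a Bregman distance can be averaged either directly or through the gradient of the generating function. We determine the Legendre functions on a reflexive Banach space whose class $\mathfrak B$ is closed under both averages once a Euclidean variable is adjoined; this variable is not needed for nontrivial direct sums. Up to translations and affine terms, they are exactly the logarithmic potentials of Jordan–Hilbert algebras, with or without unit. No higher smoothness, homogeneity, or conic structure is assumed. The result is one equality case of a sharp inequality between convexity parameters of a function and of its conjugate. The other equality cases are the power potentials of associative algebras. As applications, we decide when the Censor–Herman update is a surrogate Bregman projection step with the same data, and we prove that averaged Bregman projections converge for the logarithmic barrier of a pointed hyperbolicity cone in $\mathbb R^N$, provided that the sets meet in the interior of the cone.

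**Key words.** Bregman distance, Bregman projection, $\mathfrak B$-class operator, hyperbolic barrier, Jordan algebra, Legendre function, separate convexity

**AMS subject classifications.** 90C25, 47H09, 17C65, 52A41

## 1. Introduction.

A self-map $T$ of a Hilbert space $\mathcal X$ belongs to the class $\mathfrak T$ of [4] if

$$(\forall x\in\mathcal X)(\forall y\in\operatorname{Fix}T)\quad\langle y-Tx,x-Tx\rangle\le0.\tag{1.1}$$

An average of members of $\mathfrak T$ with a common fixed point is again in $\mathfrak T$ [9], so that parallel and sequential methods can be analyzed together. In [3], Bauschke, Borwein, and Combettes extended $\mathfrak T$ to a class $\mathfrak B$ adapted to the Bregman distance

$$D(x,y)=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle .$$

In this setting there are two natural averages. We describe them for a scale of classes in which $\alpha=1$ gives the single-valued members of $\mathfrak B$.

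**Definition 1.1.** *Let $f$ be a Legendre function on a reflexive Banach space, let $U=\operatorname{int}\operatorname{dom}f$, and let $\alpha\in\,]0,+\infty[$. The class $\mathfrak B_\alpha(f)$ consists of the maps $T\colon U\to U$ such that*

$$(\forall x\in U)(\forall y\in\operatorname{Fix}T)\quad D(y,Tx)+\alpha D(Tx,x)\le D(y,x).\tag{1.2}$$

*Given finitely many points $u_i\in U$ and weights $\omega_i>0$ with sum $1$, their* primal *and* dual averages *are*

$$\sum_i\omega_iu_i\qquad\text{and}\qquad\nabla f^*\Big(\sum_i\omega_i\nabla f(u_i)\Big).\tag{1.3}$$

*The class is* closed *under one of these averages if it contains the pointwise averages of every finite subfamily with a common fixed point.*

Primal averages of Bregman projectors were studied in [5, 6] under convexity assumptions on $D(y,\cdot)$. Dual averages were used by Censor and Herman [7], and they preserve the weaker property of Bregman strong nonexpansiveness [14]. The parallel algorithm of [3] uses neither average and projects onto a surrogate half-space instead. Whether it always contains the dual average was left open in [3, section 5.2].

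We ask which geometries retain the Hilbertian convexity in full: *when is $\mathfrak B$ closed under both averages?* The answer involves the following objects.

**Definition 1.2.** *A* Jordan–Hilbert algebra *is a real Hilbert space with a continuous commutative bilinear product $a\circ b=L_ab$ such that every $L_a$ is self-adjoint and commutes with $L_{a\circ a}$. No unit is required. Let $\Omega$ be the set of all $x$ for which $\operatorname{Id}+L_x$ is positive and invertible. The* potential of order *$p>1$ is the lower semicontinuous hull of the function equal to*

$$f_p(x)=\int_0^1(1-s)\big\langle x,(\operatorname{Id}+sL_x)^{-p}x\big\rangle\,ds\tag{1.4}$$

*on $\Omega$ and to $+\infty$ elsewhere. A function $f$ on a Banach space is a* Jordan potential of order $p$ *if, for some such structure with an equivalent norm, a translate of $f$ equals $f_p$ plus a continuous affine function. It is* associative *if the product can be taken associative, and* quadratic *if the product can be taken to be zero.*

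Let $\hat f(x,\xi)=f(x)+\xi^2/2$, where $\xi\in\mathbb R$. We prove that $\mathfrak B_1(\hat f)$ is closed under both averages if and only if $f$ is a Jordan potential of order $2$. When $f$ is a nontrivial direct sum, $\hat f$ can be replaced by $f$. The functions obtained include the energy, the Burg entropy, $-\ln\det$, the function on $\ell_2(\mathbb N)$ of [3, Example 4.2], and its analogue on Hilbert–Schmidt operators. For $\alpha\ne1$, the class $\mathfrak B_\alpha(\hat f)$ is closed under both averages if and only if $f$ is an associative potential of order $1+\alpha$. Thus $\mathfrak B$ is the only class in the scale for which nonassociative algebras occur.

The link between operators and algebras is the following property.

**Definition 1.3.** *The function $f$ has* property $\mathsf P(\alpha)$ *if, for every $y\in U$, the function $u\mapsto D(y,u)+\alpha D(u,y)$ is convex on $U$.*

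The limiting case $\alpha=0$ is the separate convexity studied in [1]. Joint convexity of the symmetrized distance was used in [19, section 4] to average Bregman firmly nonexpansive maps. For logarithmically homogeneous barriers on cones, $\mathsf P(1)$ is the negative curvature property of interior point theory [11, 15].

The closest earlier result is due to Nesterov and Tunçel [15]: for logarithmically homogeneous self-concordant barriers in $\mathbb R^N$, negative curvature of both the barrier and its dual occurs only on symmetric cones. Other characterizations of symmetric cones and their infinite-dimensional analogues [8, 10, 16, 18] also start from a cone with nonempty interior and produce an algebra with unit. Here no cone is given, and the recession cone of $U$ may have empty interior, as it does in [3, Example 4.2]. Nonunital algebras appear in the work of Hildebrand [12], who obtained the potentials of order $2$, locally and in finite dimension, as solutions of a fourth-order differential equation. Our hypotheses involve only first derivatives, and both smoothness and the Hilbertian structure are conclusions.

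**Guide to the paper.** Section 2 fixes the notation. Section 3 translates closedness under averages into properties $\mathsf P(\alpha)$ of $f$ and $\mathsf P(1/\alpha)$ of $f^*$. Section 4 verifies these properties for the potentials.

Section 5 contains the main result, Theorem 5.5. It states that if $f$ is not quadratic, $f$ has $\mathsf P(\alpha)$, and $f^*$ has $\mathsf P(\beta)$, then $\alpha\beta\ge1$, and it lists all cases of equality. Section 6 answers the question of [3, section 5.2] and gives a convergence theorem for primal averages.

## 2. Assumptions, notation, and preliminary facts.

**2.1. Standing assumptions.** Throughout, $\mathcal X$ is a reflexive real Banach space, $f$ is a Legendre function on $\mathcal X$ in the sense of [2], $\alpha\in\,]0,+\infty[$, and $p=1+\alpha$.

**Fact 2.1** ([2, Thms. 5.4, 5.6, and 5.10]). *Let $g$ be a proper lower semicontinuous convex function on $\mathcal X$ with $\operatorname{int}\operatorname{dom}g\neq\varnothing$.*

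(i) *Essential smoothness of $g$ is equivalent to each of the following:* (a) *$\partial g$ is single-valued on its domain;* (b) *$g$ is Gâteaux-differentiable on $\operatorname{int}\operatorname{dom}g$, and $\|\nabla g(x_n)\|\to+\infty$ whenever interior points $x_n$ converge to a boundary point of $\operatorname{dom}g$. In that case $\operatorname{dom}\partial g=\operatorname{int}\operatorname{dom}g$.*

(ii) *$g$ is Legendre if and only if $g$ and $g^*$ are essentially smooth. Then $\nabla g$ is a bijection from $\operatorname{int}\operatorname{dom}g$ onto $\operatorname{int}\operatorname{dom}g^*$ with inverse $\nabla g^*$, and both maps are locally bounded and norm-to-weak continuous.*

**2.2. Notation.** We set $U^*=\operatorname{int}\operatorname{dom}f^*$ and write $x^*=\nabla f(x)$ for $x\in U$. The Bregman distance of $f^*$ is $D_*$, so that $D(y,u)=D_*(u^*,y^*)$. The function $f$ is cofinite if $U^*=\mathcal X^*$. For $x$ and $u$ in $U$,

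$$H(x,u)=\{y\in\mathcal X\mid\langle y-u,x^*-u^*\rangle\le0\}.$$

When they exist, $A(x)$ is the Hessian of $f$ at $x$ and $C(x)[h]$ is the derivative of $A$ at $x$ in the direction $h$. For self-adjoint operators, $\succeq$ is the usual order, and $B\succ0$ means that $B$ is positive and invertible.

**2.3. Elementary properties.** For $x$, $y$, and $u$ in $U$, set

$$e_{x,y}(u)=D(y,u)+\alpha D(u,x)-D(y,x)=\langle y-u,x^*-u^*\rangle+(\alpha-1)D(u,x)\tag{2.1}$$

and

$$\psi_y(u)=(\alpha-1)f(u)+\langle u-y,u^*\rangle,\qquad\Theta_{x,y}=\{u\in U\mid e_{x,y}(u)\le0\}.\tag{2.2}$$

If $\alpha=1$, the substitution $(f,x,y,u)\mapsto(f^*,y^*,x^*,u^*)$ preserves (2.1) and exchanges the two averages. We call this *conjugation symmetry*.

**Proposition 2.2.**

(i) *$f$ has $\mathsf P(\alpha)$ $\Leftrightarrow$ every $\psi_y$ is convex $\Leftrightarrow$ every $e_{x,y}$ is convex.*

(ii) *$f^*$ has $\mathsf P(1/\alpha)$ $\Leftrightarrow$ every $e_{x,y}\circ\nabla f^*$ is convex.*

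(iii) *If $f$ is of class $C^3$ on $U$, then $f$ has $\mathsf P(\alpha)$ if and only if*
$$(\forall u\in U)(\forall y\in U)\quad pA(u)-C(u)[y-u]\succeq0.\tag{2.3}$$

(iv) *$\mathsf P(\alpha)$ implies $\mathsf P(\alpha')$ for $\alpha'>\alpha$. It is preserved by direct sums, positive multiples, invertible affine changes of variable, and addition of affine functions.*

(v) *If $f$ has $\mathsf P(\alpha)$ and $U+\mathbb Rh\subset U$, then $\langle h,\nabla f(\cdot)\rangle$ is affine on $U$.*

*Proof.* (i) The three functions concerned differ by affine functions of $u$. (ii) Up to an affine function of $u^*$, $e_{x,y}(u)$ equals $\alpha\big(D_*(x^*,u^*)+\alpha^{-1}D_*(u^*,x^*)\big)$. (iii) The operator in (2.3) is the Hessian of $\psi_y$. (iv) is clear. (v) The function $\psi_{y+th}=\psi_y-t\langle h,\nabla f(\cdot)\rangle$ is convex for every $t$. Divide by $|t|$ and let $t\to\pm\infty$. ∎

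## 3. Averages of operators.

**3.1. Closedness under one average.**

**Lemma 3.1.** *If $\mathfrak B_\alpha(f)$ is closed under one of the averages, then so is every set $\Theta_{x,y}$.*

*Proof.* For $z\in U$, set $Rz=z+(y-z)/p$. With $v=Rz$ we have $y-v=\alpha(v-z)$, whence

$$D(y,z)-D(y,v)=D(v,z)+\alpha\langle v-z,v^*-z^*\rangle\ge\alpha D(v,z).$$

Now take points $u_i\in\Theta_{x,y}$. If $u_i=x$, let $T_i=\operatorname{Id}$. Otherwise $x\neq y$, and we let $T_ix=u_i$ and $T_i=R$ on $U\smallsetminus\{x\}$, so that $\operatorname{Fix}T_i=\{y\}$. In both cases $T_i\in\mathfrak B_\alpha(f)$. The average $T$ of these operators fixes $y$, and (1.2) gives $Tx\in\Theta_{x,y}$. ∎

Adjoining a variable turns this statement about level sets into one about epigraphs. Products play a similar role for curvature conditions in optimal transport [13].

**Proposition 3.2.**

(i) *$\mathfrak B_\alpha(\hat f)$ is closed under primal averages if and only if $f$ has $\mathsf P(\alpha)$.*

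(ii) *$\mathfrak B_\alpha(\hat f)$ is closed under dual averages if and only if $f^*$ has $\mathsf P(1/\alpha)$.*

*In either case, $\mathfrak B_\alpha(f)$ is closed under the same average, and an average $T$ of members $T_i$ with a common fixed point satisfies $\operatorname{Fix}T=\bigcap_i\operatorname{Fix}T_i$.*

*Proof.* (i) Suppose that $f$ has $\mathsf P(\alpha)$. Let $\bar u$ be a primal average of points $u_i$, not all equal. The gap

$$J(y)=\sum_i\omega_ie_{x,y}(u_i)-e_{x,y}(\bar u)\tag{3.1}$$

is independent of $x$ and is a continuous affine function of $y$. It is nonnegative on the open set $U$, and taking $x=y=\bar u$ shows that $J(\bar u)>0$. Hence $J>0$ on $U$, that is, every $e_{x,y}$ is strictly convex.

Let $y$ be a common fixed point of the $T_i$. Then $e_{x,y}(Tx)\le\sum_i\omega_ie_{x,y}(T_ix)\le0$ for every $x\in U$. If $Tx=x$, the left-hand side vanishes and strict convexity forces $T_ix=x$ for all $i$. Thus $\operatorname{Fix}T=\bigcap_i\operatorname{Fix}T_i$ and $T\in\mathfrak B_\alpha(f)$. The same applies to $\hat f$, which also has $\mathsf P(\alpha)$.

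Conversely, let $\mathfrak B_\alpha(\hat f)$ be closed under primal averages. Fix $x$, $y$, and $u_i$ in $U$, and take $s_i>e_{x,y}(u_i)$. For $\eta>0$, the function (2.1) associated with $\hat f$ satisfies

$$\hat e_{(x,0),(y,\eta)}(u,s/\eta)=e_{x,y}(u)-s+\frac{ps^2}{2\eta^2}.$$

For large $\eta$ this is negative when $(u,s)=(u_i,s_i)$. Lemma 3.1 yields $e_{x,y}(\bar u)\le\sum_i\omega_is_i$, so $e_{x,y}$ is convex.

(ii) If $f^*$ has $\mathsf P(1/\alpha)$, the first paragraph, applied to $f^*$, shows that every $e_{x,y}\circ\nabla f^*$ is strictly convex. The rest of the proof is unchanged, because the two averages agree in the adjoined variable. ∎

**3.2. The class $\mathfrak B$.** In this subsection $\alpha=1$. The conditions above can then be expressed without an extra variable through the surrogate half-space of [3, Prop. 3.39], namely

$$\Sigma=\Big\{y\in\mathcal X\ \Big|\ \sum_i\omega_i\langle y-u_i,x^*-u_i^*\rangle\le0\Big\}.\tag{3.2}$$

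**Proposition 3.3.** *Let $\bar u$ denote the primal (respectively, dual) average of the points $u_i$. The inclusion*
$$U\cap\Sigma\subset H(x,\bar u)\tag{3.3}$$
*holds for all $x$ and $u_i$ in $U$ and all weights if and only if $f$ (respectively, $f^*$) has $\mathsf P(1)$.*

*Proof.* By conjugation symmetry, it is enough to treat the primal average. Sufficiency is Jensen's inequality. If $\mathsf P(1)$ fails, the gap (3.1) is negative for some data, and we may assume that $y\ne\bar u$. Since $U^*$ is open, we can choose $x$ so that $e_{x,y}(\bar u)=\langle y-\bar u,x^*-\bar u^*\rangle\in\,]0,-J(y)[$. Then $y\in\Sigma\smallsetminus H(x,\bar u)$. ∎

**Proposition 3.4.** *Suppose that $\dim\mathcal X\ge2$, that $f$ is cofinite, and that every $\Theta_{x,y}$ is closed under dual averages. Then $f$ is quadratic.*

*Proof.* Let $\bar u$ be a dual average of $u_1$ and $u_2$, and suppose that $\bar u\notin[u_1,u_2]$. By separation, there are $w\in\mathcal X^*$ and $y\in U$ with $\langle\bar u,w\rangle<\langle y,w\rangle<\min_i\langle u_i,w\rangle$. For $x=\nabla f^*(tw)$ and $t$ large, (2.1) gives $e_{x,y}(u_i)<0<e_{x,y}(\bar u)$, a contradiction.

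Consequently, for every finite-dimensional subspace $E\subset\mathcal X^*$, the gradient of $f^*|_E$ is a continuous injection which maps lines into lines. In dimension at least $2$, such a map is projective [17]. Being finite on all of $E$, it is affine. Hence $\nabla f^*$ is affine. It is locally bounded and injective with open range, so its linear part is a symmetric positive isomorphism. ∎

**Proposition 3.5.** *Let $f=f_1\oplus f_2$, where $f_1$ and $f_2$ are Legendre functions on nonzero spaces. If $\mathfrak B_1(f)$ is closed under both averages, then $f$ and $f^*$ have $\mathsf P(1)$.*

*Proof.* By Lemma 3.1, the sets $\Theta_{x,y}$ are closed under both averages. We use only this fact, so by conjugation symmetry it suffices to treat $f$. Let $U_j$ and $U_j^*$ be the sets associated with $f_j$.

Suppose first that $U_2^*$ is unbounded. Choose $z\in U_2$, $w_n\in U_2^*$, and $h_n\to0$ with $\langle h_n,w_n\rangle=1$. For $x$, $y$, and $u$ in $U_1$ and $s\in\mathbb R$, local boundedness of $\nabla f_2$ gives

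$$e_{(x,\nabla f_2^*(w_n)),(y,z)}(u,z+sh_n)\to\langle y-u,\nabla f_1(x)-\nabla f_1(u)\rangle-s.$$

As in Proposition 3.2(i), it follows that $f_1$ has $\mathsf P(1)$. The same holds with the indices exchanged.

It remains to exclude that $U_2^*$, say, is bounded. In that case $f_2$ is finite everywhere. It cannot have $\mathsf P(1)$, since Proposition 2.2(v) would make the bounded injective map $\nabla f_2$ affine. By the previous paragraph, $U_1^*$ is bounded too, so $f$ is finite everywhere. Proposition 3.4, applied to $f^*$, makes $f$ quadratic, which contradicts the boundedness of $U^*$. ∎

*Remark* 3.6. Some restriction is needed in Proposition 3.5. On $\mathbb R$, $\Theta_{x,y}$ is the segment between $x$ and $y$, and $\mathfrak B_1(f)$ is closed under both averages for every $f$. We do not classify the indecomposable functions for which $\mathfrak B_1(f)$, but not $\mathfrak B_1(\hat f)$, is closed under both averages.

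## 4. Jordan potentials.

In this section $\mathcal X$ is a Jordan–Hilbert algebra with $\|L_a\|\le\kappa\|a\|$. The set $\Omega$ is open and convex. We put $x^n=L_x^{n-1}x$, $q=1+1/\alpha$, and

$$(\forall x\in\Omega)\quad G_p(x)=\int_0^1(\operatorname{Id}+sL_x)^{-p}x\,ds.\tag{4.1}$$

This map is smooth, and $G_2(x)=(\operatorname{Id}+L_x)^{-1}x$.

**Lemma 4.1.** *Let $x\in\Omega$. Then $L_{G_2(x)}$ commutes with $L_x$, and $\operatorname{Id}-L_{G_2(x)}\succeq(\operatorname{Id}+L_x)^{-1}$.*

*Proof.* Every real Jordan algebra is power-associative and satisfies $L_{x^2\circ y}=L_{x^2}L_y+2(L_{x\circ y}-L_xL_y)L_x$; see [10, section II.1], where the proofs use neither a unit nor finite dimension. Take $y=x^n$. By induction, every $L_{x^n}$ lies in the commutative unital $C^*$-algebra generated by $L_x$ and $L_{x^2}$, and

$$(\forall n\ge0)\quad L_{x^{n+2}}=2L_xL_{x^{n+1}}-(2L_x^2-L_{x^2})L_{x^n},\qquad\text{where }L_{x^0}=\operatorname{Id}.$$

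Let $\chi$ be a character of this algebra, and let $\lambda,\mu\in\mathbb C$ be the roots of $t^2-2\chi(L_x)t+\chi(2L_x^2-L_{x^2})$. The recurrence gives $\chi(L_{x^n})=(\lambda^n+\mu^n)/2$. Hence, for every real polynomial $\phi$,

$$2\chi\big(L_{\phi(L_x)x}\big)=\lambda\phi(\lambda)+\mu\phi(\mu).\tag{4.2}$$

Let $K\subset\,]-1,+\infty[$ be a compact interval containing $0$ and the spectrum of $L_x$. By (4.2), $|\lambda\phi(\lambda)+\mu\phi(\mu)|\le4\kappa\|x\|\max_K|\phi|$ for every complex polynomial $\phi$. If $\lambda\notin K$, Runge's theorem provides polynomials tending to $1$ at $\lambda$ and uniformly to $0$ on $(K\cup\{\mu\})\smallsetminus\{\lambda\}$. This gives $\lambda=0\in K$, which is absurd. Thus $\lambda\in K$, and likewise $\mu\in K$.

By uniform approximation on $K$, $L_{G_2(x)}$ belongs to the $C^*$-algebra and (4.2) holds for $\phi(t)=1/(1+t)$. Therefore

$$\chi(\operatorname{Id}-L_{G_2(x)})=\frac12\Big(\frac1{1+\lambda}+\frac1{1+\mu}\Big)\ge\frac1{1+(\lambda+\mu)/2}=\chi\big((\operatorname{Id}+L_x)^{-1}\big).$$

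Since $\chi$ is arbitrary, the proof is complete. ∎

**Proposition 4.2.** *Suppose that $p=2$ or that the algebra is associative. Then $f_p$ is Legendre, $\operatorname{int}\operatorname{dom}f_p=\Omega$, and $\nabla f_p=G_p$. Moreover, $f_p$ has $\mathsf P(\alpha)$ and $f_p^*$ has $\mathsf P(1/\alpha)$.*

*Proof.* We first establish three facts.

(a) $G_p'(x)$ is self-adjoint and $G_p'(x)\succ0$.

(b) $\operatorname{Id}-\alpha L_{G_p(x)}\succeq(\operatorname{Id}+L_x)^{-\alpha}$. In particular, $-\alpha G_p$ maps $\Omega$ into itself.

(c) $-\alpha G_p$ and $-G_q/\alpha$ are mutually inverse bijections of $\Omega$.

If $p=2$, differentiation of $(\operatorname{Id}+L_x)G_2(x)=x$ yields $G_2'(x)=(\operatorname{Id}+L_x)^{-1}(\operatorname{Id}-L_{G_2(x)})$. Lemma 4.1 then gives (a) and (b). The relation $x'=-G_2(x)$ reads $x+x'+x\circ x'=0$, which is symmetric in $x$ and $x'$. This gives (c).

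If the algebra is associative, then $L_{a\circ b}=L_aL_b=L_bL_a$. Hence

$$G_p'(x)=\int_0^1\frac{d}{ds}\big[s(\operatorname{Id}+sL_x)^{-p}\big]ds=(\operatorname{Id}+L_x)^{-p},\qquad\operatorname{Id}-\alpha L_{G_p(x)}=(\operatorname{Id}+L_x)^{-\alpha}.\tag{4.3}$$

This proves (a) and (b). Since $\alpha q=p$, both compositions in (c) have derivative $\operatorname{Id}$. They fix $0$, so (c) holds.

Now $f_p(x)=\int_0^1\langle x,G_p(tx)\rangle dt$ on $\Omega$, so (a) shows that $f_p$ is convex with gradient $G_p$ there. By (b), $\|G_p(x)\|\to+\infty$ as $x$ approaches a boundary point of $\Omega$. Thus $f_p$ is essentially smooth. By (c), $\partial f_p^*$ is single-valued with open domain, so $f_p$ is Legendre, and $f_p^*(v)=\alpha^{-2}f_q(-\alpha v)$. Since $p$ and $q$ play the same role, it remains only to verify (2.3) for $f_p$.

In the associative case, (4.3) gives

$$pA(u)-C(u)[y-u]=p(\operatorname{Id}+L_u)^{-p-1}(\operatorname{Id}+L_y)\succeq0.$$

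For $p=2$ we use, as in [12], the vector fields $\xi_a(x)=a+a\circ x$. They satisfy $\langle\xi_a(x),G_2(x)\rangle=\langle a,x\rangle$. Differentiating gives $G_2'(x)\xi_a(x)=a-L_aG_2(x)$. Along a trajectory of $\xi_a$ in $\Omega$, $G_2$ therefore solves a linear differential equation and stays bounded on bounded time intervals. Hence the trajectory never reaches the boundary.

It follows that the time-one map $g_a$ of $\xi_a$ is an affine automorphism of $\Omega$. The function $f_2\circ g_a-f_2=\int_0^1\langle a,g_{ta}(\cdot)\rangle dt$ is affine, so $g_a$ preserves $D$. The derivative of $a\mapsto g_a(x)$ at $0$ is the invertible operator $\operatorname{Id}+L_x$. The group generated by the maps $g_a$ thus has open orbits, and it is transitive on the connected set $\Omega$. It is therefore enough to check (2.3) at $u=0$, where it reads $2(\operatorname{Id}+L_y)\succeq0$. ∎

**Example 4.3.**

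(i) A Euclidean Jordan algebra with unit $\mathbf 1$ and the trace inner product gives $f_2(x)=\operatorname{tr}x-\ln\det(\mathbf 1+x)$.

(ii) The space $\ell_2(\mathbb N)$ with the coordinatewise product gives $f_p(x)=\sum_kh_p(x_k)$, where $h_p''(t)=(1+t)^{-p}$ and $h_p(0)=h_p'(0)=0$. For $p=2$ this is [3, Example 4.2].

(iii) The self-adjoint Hilbert–Schmidt operators on an infinite-dimensional Hilbert space, with $a\circ b=(ab+ba)/2$, give $f_2(x)=\operatorname{tr}\big(x-\ln(\operatorname{Id}+x)\big)$. This algebra is neither unital nor associative.

## 5. Classification.

In sections 5.1–5.3 we assume that

$$f\text{ has }\mathsf P(\alpha)\quad\text{and}\quad f^*\text{ has }\mathsf P(1/\alpha).\tag{5.1}$$

**5.1. Regularity.**

**Lemma 5.1.** *$\nabla f$ is Fréchet-differentiable on $U$, and its derivative $A$ is locally Lipschitz. For each $x\in U$, the form $\langle\cdot,A(x)\cdot\rangle$ is an inner product which induces an equivalent norm.*

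*Proof.* We work near a point of $U$, which we take to be $0$. Choose $r>0$ and $m$ such that the closed ball $B(0;4r)$ lies in $U$ and $|f|\le m$ on it. Let $E$ be a finite-dimensional subspace, and let $g$ be the convolution of $f|_E$ with a smooth probability density $\rho$ supported in $E\cap B(0;\varepsilon)$, where $\varepsilon<r$. For $u$ and $y$ in $E\cap B(0;3r)$,

$$(\alpha-1)g(u)+\langle u-y,\nabla g(u)\rangle=\int_E\psi_{y-z}(u-z)\rho(z)\,dz,$$

and this is convex in $u$. Taking its Hessian at $u\in E\cap B(0;r)$, with $y=u\pm2rh$ and $h$ a unit vector of $E$, we obtain

$$(\forall k\in E)\quad2r\,|g'''(u)[h,k,k]|\le p\,g''(u)[k,k].\tag{5.2}$$

Hence $g''(u)[k,k]\le\exp(p)\,g''(u')[k,k]$ for all $u$ and $u'$ in $E\cap B(0;r)$. For $\|k\|=r$, Taylor's formula then gives

$$g''(u)[k,k]\le\exp(p)\big(g(k)+g(-k)-2g(0)\big)\le4m\exp(p).$$

By (5.2) and polarization, $g''$ and $g'''$ are bounded on $E\cap B(0;r)$ by constants independent of $E$ and $\varepsilon$. Let $\varepsilon\downarrow0$. By the Arzelà–Ascoli theorem, $f|_E$ has a bounded Lipschitz Hessian on the open ball of radius $r$, with the same constants. Since $E$ is arbitrary, the first assertion follows.

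The same argument applies to $f^*$. By the chain rule, the positive symmetric operator $A(x)$ is an isomorphism. The inequality $\|A(x)h\|^2\le\|A(x)\|\langle h,A(x)h\rangle$ yields the second assertion. ∎

We can thus *normalize* $f$ at any point of $U$. This means that we move the point to $0$, subtract an affine function, and identify $\mathcal X^*$ with $\mathcal X$ by means of the Hessian there, so that

$$f(0)=0,\qquad\nabla f(0)=0,\qquad A(0)=\operatorname{Id}.\tag{5.3}$$

Then $f^*$ is normalized as well, and (5.1) is unaffected. We assume (5.3) from now on.

**5.2. Self-duality of the domain.** For the barriers considered in [15], two-sided negative curvature makes the Hessian map the cone onto its dual. The next result is an affine counterpart.

**Proposition 5.2.** *We have $U=-\alpha U^*$. For every $x\in U$, the affine map*
$$\Phi_x\colon y\mapsto A(x)(y-x)-\alpha x^*\tag{5.4}$$
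*carries $U$ onto itself.*

*Proof.* Fix $w\in U^*$ and set $z=-\alpha w$. The function $v\mapsto(\alpha^{-1}-1)f^*(v)+\langle v-w,\nabla f^*(v)\rangle$ is convex on $U^*$. At $0$ it has value $0$ and gradient $-w$, so it majorizes $-\langle w,\cdot\rangle$. Evaluate it at $v=x^*$, use $f^*(x^*)=\langle x,x^*\rangle-f(x)$, and multiply by $\alpha$. This gives

$$(\forall x\in U)\quad\langle z-x,x^*\rangle\le(\alpha-1)f(x)+\langle z,x\rangle.\tag{5.5}$$

Suppose that $\tau=\sup\{t>0\mid tz\in U\}<1$. On $[0,\tau[$, the function $\phi(t)=f(tz)$ and its derivative are nonnegative, and (5.5) yields $(1-\tau)\phi'\le\alpha\phi+\|z\|^2$. By Gronwall's inequality, $\phi$ and $\phi'$ are bounded. If $f\le m$ on $B(0;r)$, the subgradient inequality gives

$$r\|\nabla f(tz)\|\le m-\phi(t)+t\phi'(t).$$

So $\nabla f(tz)$ stays bounded as $tz$ tends to the boundary point $\tau z$, contrary to Fact 2.1(i). Therefore $z\in\overline U$. The open set $-\alpha U^*$ is thus contained in $\operatorname{int}\overline U=U$. Replacing $(f,\alpha)$ by $(f^*,1/\alpha)$ gives the reverse inclusion.

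Applied to the normalization at $x$, this identity reads $A(x)(U-x)=-\alpha(U^*-x^*)$. The right-hand side equals $U+\alpha x^*$. ∎

Let $V=\{h\mid U+\mathbb Rh\subset U\}$, which is a closed subspace. By Proposition 2.2(v) and (5.3), $\langle h,x^*\rangle=\langle h,x\rangle$ for all $h\in V$ and $x\in U$. Consequently,

$$f=f|_{V^\perp}\oplus\tfrac12\|\cdot\|^2\quad\text{on }V^\perp\oplus V.\tag{5.6}$$

The first summand is Legendre, satisfies (5.1) and (5.3), and has no line in the closure of its domain.

**5.3. Tangent vector fields.** In this subsection $V=\{0\}$. As in the proof of the Koecher–Vinberg theorem [10, Chap. III], the product will come from self-adjoint infinitesimal automorphisms of the domain.

Let $\mathfrak g$ be the vector space of continuous affine maps $\xi\colon\mathcal X\to\mathcal X$ such that $\langle\xi(y),n\rangle=0$ whenever $y\in\overline U$ and $n$ belongs to the normal cone to $\overline U$ at $y$. This space does not depend on the inner product. Since $\Phi_x$ transports normal cones,

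$$(\forall x\in U)(\forall\xi\in\mathfrak g)\quad A(x)^{-1}\xi(\Phi_x(\cdot))\in\mathfrak g.\tag{5.7}$$

Call $\xi$ *symmetric at* $x$ if its linear part is self-adjoint for $\langle\cdot,A(x)\cdot\rangle$.

**Lemma 5.3.** *If $\xi\in\mathfrak g$ is symmetric at $x\in U$ and $\xi(x)=0$, then $\xi=0$.*

*Proof.* Normalize at $x$, so that $\xi$ is a self-adjoint operator $B$. Let $\Pi$ be the metric projector onto $\overline U$. Take $y_0\in\overline U$, and set $y(t)=\exp(tB)y_0$ and $n(t)=y(t)-\Pi y(t)$. Since $\langle B\Pi y,n\rangle=0$,

$$\frac{d}{dt}\frac{\|n\|^2}2=\langle By,n\rangle=\langle Bn,n\rangle.$$

Gronwall's inequality gives $n\equiv0$. Thus $\exp(tB)$ preserves $\overline U$ for every $t\in\mathbb R$.

Suppose that $B\neq0$. After possibly replacing $B$ by $-B$, the spectral theorem provides $h\ne0$ with $\exp(tB)h\to0$ as $t\to+\infty$. For every $s\in\mathbb R$, $\exp(tB)sh\in U$ when $t$ is large, and hence $sh\in\overline U$. This contradicts $V=\{0\}$. ∎

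**Proposition 5.4.** *The function $f$ is of class $C^\infty$ on $U$. Set*
$$L_a=-p^{-1}C(0)[a]\quad\text{and}\quad M(x)a=a+L_ax+A(x)^{-1}(a-\alpha L_ax^*).\tag{5.8}$$
*Then*
$$(\forall x\in U)(\forall a\in\mathcal X)\quad C(x)[M(x)a]=-p\big(A(x)L_a+L_aA(x)\big).\tag{5.9}$$

*Proof.* Fix $a\in\mathcal X$, $y\in\overline U$, and a normal vector $n$ at $y$. By Proposition 5.2, for small $t$,

$$\langle\Phi_{ta}y-y,n\rangle\le0\quad\text{and}\quad\langle\Phi_{ta}^{-1}y-y,n\rangle\le0.$$

By Lemma 5.1, $A(ta)-\operatorname{Id}$ and $\Phi_{ta}y-y$ are $O(t)$. Since $\Phi_{ta}^{-1}y-y=-A(ta)^{-1}(\Phi_{ta}y-y)$, the two inequalities imply

$$\langle\Phi_{ta}y-y,n\rangle=O(t^2).\tag{5.10}$$

The self-adjoint operators $(A(ta)-\operatorname{Id})/t$ are bounded as $t\to0$. Let $Q$ be one of their cluster points in the weak operator topology. Dividing (5.10) by $t$ and using (5.4), we obtain $\langle Qy-pa,n\rangle=0$. Hence $y\mapsto a-Qy/p$ belongs to $\mathfrak g$. By Lemma 5.3 the cluster point is unique, so $C(0)[a]$ exists in the weak operator topology.

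The same reasoning applies at every $x\in U$. Thus $C(x)[h]$ exists in the weak sense, and

$$y\mapsto h-p^{-1}A(x)^{-1}C(x)[h](y-x)\tag{5.11}$$

is the only member of $\mathfrak g$ that is symmetric at $x$ and takes the value $h$ there. By uniqueness $C(x)$ is linear, and by Lemma 5.1 it is bounded.

Now let $\xi_a(y)=a+L_ay$. By (5.7), the field $\xi_a+A(x)^{-1}\xi_a(\Phi_x(\cdot))$ belongs to $\mathfrak g$. Its value at $x$ is $M(x)a$. Its linear part is $L_a+A(x)^{-1}L_aA(x)$, so it is symmetric at $x$. Comparison with (5.11) gives (5.9).

Finally, $M(0)=2\operatorname{Id}$. For $x$ near $0$, (5.9) therefore expresses $C(x)$ as a smooth function of $(x,x^*,A(x))$. Hence $C$ is norm continuous near $0$, $A$ is of class $C^1$ there, and by induction $f$ is of class $C^\infty$ there. The point of normalization was arbitrary. ∎

**5.4. The main result.** We return to the standing assumptions of section 2.1.

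**Theorem 5.5.** *Let $f$ be a Legendre function on a reflexive Banach space, let $\alpha$ and $\beta$ be in $]0,+\infty[$, and consider the condition*
$$f\text{ has }\mathsf P(\alpha)\quad\text{and}\quad f^*\text{ has }\mathsf P(\beta).\tag{5.12}$$

(i) *If $\alpha\beta<1$, then* (5.12) *holds if and only if $f$ is quadratic.*

(ii) *If $\alpha=\beta=1$, then* (5.12) *holds if and only if $f$ is a Jordan potential of order $2$.*

(iii) *If $\alpha\beta=1$ and $\alpha\ne1$, then* (5.12) *holds if and only if $f$ is an associative Jordan potential of order $1+\alpha$.*

*Proof.* Sufficiency is clear in (i) and follows from Proposition 4.2 in (ii) and (iii). Suppose that (5.12) holds. Since $\beta\le1/\alpha$, so does (5.1), and we may assume (5.3).

(i) By Proposition 2.2(iv), (5.1) also holds with $1/\beta$ in place of $\alpha$. Proposition 5.2 gives $U=-\alpha U^*=-\beta^{-1}U^*$, whence $U=\alpha\beta U$. As $U$ is a neighborhood of $0$, $U=\mathcal X$. Now apply (5.6).

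For (ii) and (iii) we may assume that $V=\{0\}$, because the second summand in (5.6) is the potential of the zero product. Define $a\circ b=L_ab$ by (5.8). The third derivative of $f$ is symmetric, so this product is commutative and every $L_a$ is self-adjoint. At $u=0$, (2.3) gives $\operatorname{Id}+L_y\succeq0$ for $y\in U$. Since $U$ is open, $U\subset\Omega$.

We shall establish the required algebraic identity and show that $\nabla f=G_p$ on $U$. This suffices. Indeed, $G_p$ is continuous on $\Omega$, so by Fact 2.1(i) no boundary point of $U$ lies in $\Omega$. Hence $U=\Omega$ and $f=f_p$.

(ii) Fix $a$, and let

$$\delta(x)=A(x)\xi_a(x)+L_ax^*-a$$

be the gradient of $x\mapsto\langle\xi_a(x),x^*\rangle-\langle a,x\rangle$. Then $M(x)a=2\xi_a(x)-A(x)^{-1}\delta(x)$, and (5.9) yields

$$\delta'(x)=C(x)[\xi_a(x)]+A(x)L_a+L_aA(x)=\tfrac12C(x)\big[A(x)^{-1}\delta(x)\big].$$

Along each segment issuing from $0$, this is a linear homogeneous differential equation for $\delta$. Since $\delta(0)=0$, we get $\delta\equiv0$. Thus $\langle(\operatorname{Id}+L_x)a,x^*\rangle=\langle a,x\rangle$ for every $a$, that is, $x^*=(\operatorname{Id}+L_x)^{-1}x$.

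Near $0$ we therefore have $x^*=\sum_{k\ge0}(-L_x)^kx$. The derivative of this map is self-adjoint, and hence so is the derivative of each homogeneous term. The derivative of $x\mapsto L_x^3x$ is $L_{x^3}+L_xL_{x^2}+2L_x^3$. Consequently $L_xL_{x^2}$ is self-adjoint, which means that $L_x$ and $L_{x^2}$ commute.

(iii) Differentiate (5.9) at $0$ in the direction $b$. The derivative of $A(x)$ is $-pL_b$, and that of $M(x)a$ is $(1+p-\alpha)\,a\circ b=2\,a\circ b$. We obtain

$$f^{(4)}(0)[a,b,c,d]=p\langle a\circ b,c\circ d\rangle+\frac{p^2}2\big(\langle a\circ c,b\circ d\rangle+\langle a\circ d,b\circ c\rangle\big).$$

The left-hand side is symmetric in $b$ and $c$, so

$$\Big(p-\frac{p^2}2\Big)\big(\langle a\circ b,c\circ d\rangle-\langle a\circ c,b\circ d\rangle\big)=0.\tag{5.13}$$

As $p\ne2$, we get $L_cL_b=L_bL_c$, and the product is associative.

By (4.3), the potential $f_p$ of this algebra also satisfies (5.9), with the same operators $L_a$ and with $M(x)=2(\operatorname{Id}+L_x)$, which is invertible on $\Omega$. Fix $h\in U$. Wherever $M$ is invertible, (5.9) makes $t\mapsto(\nabla f(th),A(th))$ a solution of a differential equation with smooth right-hand side. The corresponding pair for $f_p$ solves the same equation. The set of $t\in[0,1]$ at which the two pairs agree contains $0$, is closed, and is open by local uniqueness. Hence $\nabla f(h)=G_p(h)$. ∎

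**Corollary 5.6.** *The following statements are equivalent:*

(i) *$\mathfrak B_1(\hat f)$ is closed under both averages.*

(ii) *Both averages always satisfy the surrogate inclusion* (3.3).

(iii) *$f$ is a Jordan potential of order $2$.*

*They imply that $\mathfrak B_1(f)$ is closed under both averages, and they are equivalent to this property if $f$ is a direct sum of two Legendre functions on nonzero spaces. For $\alpha\neq1$, $\mathfrak B_\alpha(\hat f)$ is closed under both averages if and only if $f$ is an associative Jordan potential of order $1+\alpha$.*

*Proof.* Apply Theorem 5.5 together with Propositions 3.2, 3.3, and 3.5. ∎

*Remark* 5.7. There is no such rigidity when $\alpha\beta>1$. Take $\gamma\in\,]1/\beta,\alpha[$ and $f=h_{1+\gamma}$, as in Example 4.3(ii). On $]-1,+\infty[$, (2.3) amounts to $f'''\le0$ and $(1+\alpha)f''(t)+(1+t)f'''(t)\ge0$. Both inequalities are strict, as are their counterparts for $f^*$ and $\beta$. Hence (5.12) persists under all sufficiently small $C^3$ perturbations supported in a given compact subinterval.

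## 6. Applications.

Let $P_S$ denote the Bregman projector onto a closed convex set $S$ that meets $U$. By [3, Cor. 3.35], $P_S\in\mathfrak B_1(f)$ and, for $x$ and $u$ in $U$,

$$u=P_Sx\quad\Leftrightarrow\quad u\in S\subset H(x,u).\tag{6.1}$$

**6.1. The Censor–Herman update.** Call the data $(x,(u_i),(\omega_i))$ *consistent* if $U\cap\bigcap_iH(x,u_i)\neq\varnothing$. These are exactly the data produced by $\mathfrak B$-class operators with a common fixed point, since $u_i=P_{H(x,u_i)}x$. Write $\Delta(u,x)=\langle u-x,u^*-x^*\rangle$, and let $\bar u$ be the dual average, which is the update of [7]. Given $\lambda\in\,]0,1]$, Algorithm 5.1 of [3] moves instead to $P_{\Sigma_\lambda}x$, where

$$\Sigma_\lambda=\Big\{y\in\mathcal X\ \Big|\ \langle x-y,x^*-\bar u^*\rangle\ge\lambda\sum_i\omega_i\Delta(u_i,x)\Big\}.$$

**Theorem 6.1.**

(i) *All consistent data admit $\lambda\in\,]0,1]$ with $\bar u=P_{\Sigma_\lambda}x$ if and only if $f^*$ has $\mathsf P(1)$.*

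(ii) *Suppose that $\dim\mathcal X\ge2$ and that $f$ is cofinite and not quadratic. Then there are $x\in U$ and half-spaces $S_1$ and $S_2$ with $U\cap S_1\cap S_2\ne\varnothing$ such that some dual average of $P_{S_1}x$ and $P_{S_2}x$ is not an update of $x$ by* [3, Algorithm 5.1] *for these sets, whatever operators, weights, and relaxation parameter are used.*

*Proof.* (i) The case in which all $u_i$ equal $x$ is trivial. Otherwise $\sigma=\sum_i\omega_i\Delta(u_i,x)>0$. Consistency gives $\Sigma_1=\Sigma\ne\varnothing$, so $\bar u\ne x$. The half-spaces $\Sigma_\lambda$ and $H(x,\bar u)$ are parallel, and (6.1) shows that

$$\bar u=P_{\Sigma_\lambda}x\quad\Leftrightarrow\quad\lambda=\Delta(\bar u,x)/\sigma.$$

This number is positive. It is at most $1$ exactly when $\Delta(\nabla f^*(\cdot),x)$ satisfies Jensen's inequality at the points $u_i^*$. This proves sufficiency.

Suppose that $f^*$ fails $\mathsf P(1)$. Then, for some $x$ and some segment $(v_t)_{0\le t\le1}$ in $U^*$, the continuous function $\phi(t)=\Delta(\nabla f^*(v_t),x)$ exceeds its chord somewhere. Let $\tau$ be the first point of maximal excess. For all small $\varepsilon>0$,

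$$\phi(\tau)>\tfrac12\big(\phi(\tau-\varepsilon)+\phi(\tau+\varepsilon)\big)\ge0.$$

In particular $v_\tau\ne x^*$, so some $y\in U$ satisfies $\langle y-\nabla f^*(v_t),x^*-v_t\rangle<0$ at $t=\tau$, and hence for $t$ near $\tau$. The points $\nabla f^*(v_{\tau\pm\varepsilon})$ with equal weights thus give consistent data that require $\lambda>1$.

(ii) By Proposition 3.4, some set $\Theta_{x,y}$ (with $\alpha=1$) contains two points $u_1$ and $u_2$ but misses a dual average $\bar u$ of them. Set $S_i=H(x,u_i)$. Then $u_i=P_{S_i}x$ and $y\in(U\cap S_1\cap S_2)\smallsetminus H(x,\bar u)$. However, every update $x^+$ of the algorithm satisfies $U\cap S_1\cap S_2\subset H(x,x^+)$, by [3, eq. (5.3)] and (6.1). ∎

The question of [3, section 5.2] therefore has a negative answer for the Boltzmann–Shannon entropy on $\mathbb R^N$, $N\ge2$. The answer is positive for the Burg entropy and for every other Jordan potential of order $2$.

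**6.2. Primal averages of projectors.**

**Theorem 6.2.** *Suppose that $\mathcal X=\mathbb R^N$, that $f$ has $\mathsf P(1)$, and that $\operatorname{dom}f^*$ is open. Let $(S_i)$ be finitely many closed convex sets with $F=U\cap\bigcap_iS_i\ne\varnothing$, and let $(\omega_i)$ be weights. Then, for every $x_0\in U$, the sequence defined by $x_{n+1}=\sum_i\omega_iP_{S_i}x_n$ converges to a point of $F$.*

*Proof.* By Proposition 3.2, $T=\sum_i\omega_iP_{S_i}$ belongs to $\mathfrak B_1(f)$ and $\operatorname{Fix}T=F$. Hence, for every $z\in F$, the sequence $(D(z,x_n))$ is nonincreasing, and $D(Tx_n,x_n)\to0$.

The points $x_n^*$ lie in a lower level set of $f^*-\langle z,\cdot\rangle$. This set is compact because $z\in U$, and it is contained in $\operatorname{dom}f^*=U^*$. Thus $(x_n)$ stays in a compact subset of $U$. Each $P_{S_i}=\nabla(f+\iota_{S_i})^*\circ\nabla f$, where $\iota_{S_i}$ is the indicator function, is continuous, since finite-dimensional differentiable convex functions have continuous gradients. A cluster point $\bar x$ therefore satisfies $D(T\bar x,\bar x)=0$, so $\bar x\in F$. The nonincreasing sequence $(D(\bar x,x_n))$ then tends to $0$, and every cluster point equals $\bar x$. ∎

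**Example 6.3.** Let $\pi$ be a hyperbolic polynomial of degree $m$ whose closed hyperbolicity cone is pointed, and let $f=-\ln\pi$ on the open cone $U$. Then $f$ is Legendre and $\operatorname{dom}f^*$ is open. Güler [11] proved that $u\mapsto-\langle y,\nabla f(u)\rangle$ is convex for each $y\in U$. Since $\langle u,\nabla f(u)\rangle=-m$, $f$ has $\mathsf P(1)$, and Theorem 6.2 applies. This covers the Burg entropy and $-\ln\det$. The convexity assumption of [5, 6] fails for all these functions, because $D(y,ty)=m(\ln t+1/t-1)$ is not convex in $t$.
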